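# Epistemic Planning with No Free Lunch: A Short Proof of Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When learning is paid for from a finite supply of attention, even a long plan has few steps at which anyone can tell events apart. We turn this observation into a short proof of Belardinelli and Rendsvig's theorem that plan existence is decidable for No Free Lunch attention actions, for any finite set of agents, any finite attention bound and formulas of any modal depth. Forgetting the events of all other steps reduces each reachable state to a size bounded independently of the plan. The pigeonhole principle then bounds the length of a shortest solution. The same proof covers such actions with postconditions on finitely many proposition atoms.

## 1 Introduction

In epistemic planning, goals and actions may refer to what agents know about the world and about each other. Dynamic Epistemic Logic (DEL) models an action by a product that pairs each possible world with each event that can occur there [3]. Repeated products can make states grow without bound, and plan existence is undecidable in general [6], even with preconditions of modal depth one and no postconditions [1].

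Belardinelli and Rendsvig [4] equip each agent with a finite supply of attention, to be spent on questions about the event taking place. Their planning problem inherits undecidability from DEL. Their main theorem [4, Thm. 25] is that it becomes decidable for *No Free Lunch* (NFL) actions, in which events can be distinguished only by paying. That theorem is our subject.

The proof in [4] is a termination argument with two stages. First, attention is eventually no longer spent. Second, an action on which nothing is spent is bisimilar to a public announcement, and announcements drive the bisimulation contraction of the state to a fixed point.

We replace both stages by one projection. A world reached by a plan is a tuple: an initial world followed by one event per step. An agent with at most $N$ units of attention can pay at no more than $N$ steps. The coordinates at which nobody pays affect neither atoms nor accessibility, so they can be erased. What remains has bounded size, however long the plan is.

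Sec. 2 recalls the framework. In Sec. 3, we show that the erasure is harmless and bound its result. In Sec. 4, we deduce the theorem and extend it to postconditions. Sec. 5 compares the two proofs.

The closest earlier work is [4], and we know of no other proof of its theorem. The framework is due to its authors, as is the insight that attention can be spent only finitely often. We use none of their lemmas. Obtaining decidability from a bound on the size of states is a familiar strategy, used for a single agent in [6] and for agents with commuting knowledge in [7]. Treating worlds as event histories is common in DEL, see e.g. [2]. Our collapses are the surjective strong homomorphisms of modal logic [5, Sec. 2.1], and Lemma 6 is a variant of the standard fact that product update respects bisimulation. Our contribution is the projection in Proposition 7 and the resulting proof.

The update of [4] refers to logical entailment, so any decision procedure must be able to compute it. This routine point, left implicit in [4], is checked in the Proof Appendix.

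## 2 States, Actions and Attention

The definitions are those of [4], up to notation and the two points noted after Definition 3.

### 2.1 Language

Fix a finite nonempty set $I$ of agents, an attention bound $N\in\mathbb N$ and a countable set $\Phi$ of proposition atoms. The language $\mathcal L$ is given by

$$\varphi::=\top\mid p\mid(\alpha_i=n)\mid(\alpha_i<n)\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\qquad(p\in\Phi,\ i\in I,\ n\le N).$$

### 2.2 Attention States

**Definition 1.** A *structure* $s=(W,R,V,A,w_*)$ consists of a finite set $W$ of worlds, an actual world $w_*\in W$, a valuation $V:\Phi\to\mathcal P(W)$ and, for each agent $i$, a relation $R_i\subseteq W^2$ and a map $A_i:W\to\{0,\dots,N\}$. It is an *attention state* if each $R_i$ is an equivalence relation with $A_i$ constant on its classes.

At a world $w$, the atom $p$ holds iff $w\in V(p)$, the atom $(\alpha_i=n)$ iff $A_i(w)=n$, and $(\alpha_i<n)$ iff $A_i(w)<n$. The formula $K_i\varphi$ holds at $w$ iff $\varphi$ holds at all $v$ with $wR_iv$. The Boolean clauses are as usual. We write $s,w\vDash\varphi$ for truth at $w$, and $s\vDash\varphi$ for truth at $w_*$. We write $\varphi\vDash\psi$ if every attention state satisfying $\varphi$ satisfies $\psi$.

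### 2.3 Attention Actions

**Definition 2.** An *attention action* $X$ consists of a finite set $E$ of events, an actual event $e_*\in E$, preconditions $pre:E\to\mathcal L$ and, for each agent $i$:

- equivalence relations $Q_i$ and $Q_i^*$ on $E$;
- a *question* $q_i\in\mathcal L$;
- a *cost function* $c_i:\mathcal L\times E\to\mathbb N$ such that $c_i(\top,e)=0$, and $c_i(\varphi,e)=c_i(\varphi,f)$ whenever $(e,f)\in Q_i\cup Q_i^*$.

An agent who cannot afford her question confuses the pairs of events in $Q_i\cup Q_i^*$. If she can afford it, she confuses only those in

$$P_i=Q_i\cup\{(e,f)\in Q_i^*:\ pre(e)\nvDash q_i\text{ or }pre(f)\vDash q_i\}.$$

**Definition 3.** The action $X$ is *applicable* to $s$ if $s\vDash pre(e_*)$. The *update* $s\otimes X$ then has as worlds the pairs $(w,e)$ with $s,w\vDash pre(e)$, and its actual world is $(w_*,e_*)$. The world $(w,e)$ has the valuation of $w$, and

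$$A_i(w,e)=\max\{0,\ A_i(w)-c_i(q_i,e)\}.$$

Finally, $(w,e)R_i(v,f)$ iff $wR_iv$ and

$$(e,f)\in\begin{cases}Q_i\cup Q_i^*&\text{if }c_i(q_i,e)>A_i(w),\\ P_i&\text{otherwise.}\end{cases}$$

For a sequence $\sigma=X_1,\dots,X_n$ of successively applicable actions, write $s^\sigma=s\otimes X_1\otimes\dots\otimes X_n$.

Two points deserve mention. First, [4, Def. 8] omits the case $c_i(q_i,e)=A_i(w)=0$. For NFL actions, both clauses give the same relation in that case. Second, $P_i$ need not be an equivalence relation, which is why we work with arbitrary structures. Our proof is unchanged if $P_i$ is replaced by the symmetric variant used in the proof of [4, Prop. 20], or by the equivalence closure of either relation.

### 2.4 No Free Lunch

**Definition 4.** An attention action is NFL if, for all $i$, we have $Q_i^*=E\times E$ and $c_i(\varphi,e)>0$ for all $\varphi\neq\top$ and $e\in E$.

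In an NFL action $X$, the cost $c_i(q_i,e)$ does not depend on $e$, and we denote it by $c_i(X)$. If $c_i(X)=0$, then $q_i=\top$ and so $P_i=E\times E$. Hence the relations of $s\otimes X$ are given by

$$(w,e)R_i(v,f)\quad\text{iff}\quad wR_iv\ \text{ and }\ \big[\,0<c_i(X)\le A_i(w)\ \Rightarrow\ (e,f)\in P_i\,\big].\tag{1}$$

## 3 Collapse Results

We first note that merging duplicate worlds affects neither truth nor later updates. We then show that NFL actions produce boundedly many worlds, apart from duplicates.

**Definition 5.** A structure $s$ *collapses onto* a structure $t$ if there is a surjection $h$ from the worlds of $s$ to those of $t$ that preserves the actual world, the valuation and each $A_i$, and satisfies $wR_iv\Leftrightarrow h(w)R_ih(v)$ for all $i,w,v$.

**Lemma 6.** *If $s$ collapses onto $t$, then the same action sequences $\sigma$ are applicable to $s$ and $t$, and $s^\sigma$ and $t^\sigma$ satisfy the same formulas.*

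*Proof.* The $R_i$-successors of $h(w)$ are exactly the images of the $R_i$-successors of $w$. So, by induction on $\varphi$, we have $s,w\vDash\varphi$ iff $t,h(w)\vDash\varphi$. In particular, the same actions $X$ are applicable to $s$ and $t$, and $(w,e)$ is a world of $s\otimes X$ iff $(h(w),e)$ is a world of $t\otimes X$. The remaining clauses of Definition 3 consult only data that $h$ preserves. Thus $(w,e)\mapsto(h(w),e)$ collapses $s\otimes X$ onto $t\otimes X$. Now induct on the length of $\sigma$. ∎

**Proposition 7.** *Let $s$ be a structure with set of worlds $W$. Let $\sigma=X_1,\dots,X_n$ be a sequence of NFL actions applicable to $s$, each with at most $b\ge1$ events. Then $s^\sigma$ collapses onto a structure with at most $|W|\,b^{N|I|}$ worlds.*

*Proof.* Put $C_{i,k}=c_i(X_1)+\dots+c_i(X_k)$, and let $P_{i,k}$ be the relation $P_i$ of $X_k$. The worlds of $s^\sigma$ are tuples $x=(w,e_1,\dots,e_n)$. Such a world has the valuation of $w$, and its attention values are $\max\{0,A_i(w)-C_{i,n}\}$. For another world $y=(v,f_1,\dots,f_n)$, applying (1) at each step gives

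$$xR_iy\quad\text{iff}\quad wR_iv\ \text{ and }\ (e_k,f_k)\in P_{i,k}\text{ for all }k\text{ with }c_i(X_k)>0\text{ and }C_{i,k}\le A_i(w).\tag{2}$$

Let $J$ be the set of steps $k$ such that $c_i(X_k)>0$ and $C_{i,k}\le N$ for some agent $i$. Positive costs are at least $1$, so each agent contributes at most $N$ steps, and $|J|\le N|I|$. Define

$$h(x)=\big(w,(e_k)_{k\in J}\big).$$

The valuation and attention values of $x$ depend only on $h(x)$. By (2), whether $xR_iy$ depends only on $h(x)$ and $h(y)$. These data therefore define a structure on the image of $h$, with the image of the actual world as its actual world, and $h$ collapses $s^\sigma$ onto it. The image has at most $|W|\,b^{|J|}$ elements. ∎

## 4 Planning with No Free Lunch

**Definition 8.** An NFL *planning task* $T=(s_0,\Sigma,\varphi_g)$ consists of an attention state $s_0$, a finite set $\Sigma$ of NFL actions and a goal $\varphi_g\in\mathcal L$. A *solution* is a finite sequence $\sigma$ of actions from $\Sigma$, applicable to $s_0$, with $s_0^\sigma\vDash\varphi_g$. The problem $\mathsf{PlanEx}\text{-}\mathcal T_{\mathrm{NFL}}$ asks whether a given task has a solution.

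Only the costs $c_i(X)$ and the valuation of the atoms occurring in the task's formulas matter. We take these to be given in the input, which may also include $I$ and $N$.

**Theorem 9** (Belardinelli and Rendsvig [4]). $\mathsf{PlanEx}\text{-}\mathcal T_{\mathrm{NFL}}$ *is decidable.*

*Proof.* Restrict all valuations to the $m$ proposition atoms occurring in the task's formulas. Let $W$ be the set of worlds of $s_0$, let $b\ge1$ bound the number of events of each action in $\Sigma$, and put $B=|W|\,b^{N|I|}$. Up to isomorphism, there are at most

$$L=B\cdot2^{|I|B^2+mB}\,(N+1)^{|I|B}$$

structures with at most $B$ worlds: choose the number of worlds, list the actual world first, and choose the relations, valuation and attention values.

Suppose that a shortest solution $X_1,\dots,X_n$ has $n>L$, and let $s_k$ be the structure reached after $k$ steps. By Proposition 7 and the pigeonhole principle, some $s_j$ and $s_k$ with $1\le j<k\le n$ collapse onto the same structure $t$. The sequence $X_{k+1},\dots,X_n$ reaches the goal from $s_k$. By Lemma 6 it does so from $t$, and hence from $s_j$. Deleting $X_{j+1},\dots,X_k$ thus gives a shorter solution, a contradiction.

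It therefore suffices to test the sequences of length at most $L$. Each test is a finite computation, as the relations $P_i$ are computable (see the Proof Appendix). ∎

The proof also allows actions to change facts. Let each event $e$ carry *postconditions* $post(e)(p)\in\mathcal L$ for finitely many $p\in\Phi$. For these atoms, let $p$ hold at $(w,e)$ iff $s,w\vDash post(e)(p)$. The rest of Definition 3, including the update of attention, stays the same.

**Corollary 10.** *Plan existence is decidable for NFL actions with postconditions on finitely many proposition atoms.*

*Proof.* Count among the $m$ atoms those assigned by or occurring in postconditions. Lemma 6 still holds, since each postcondition has the same truth value at $w$ and $h(w)$. In Proposition 7, the attention values and (2) are unchanged. Let $h(x)$ also record which of the $m$ atoms hold at $x$. Then $h$ is again a collapse, and the proof of Theorem 9 applies with $2^mB$ in place of $B$. ∎

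## 5 Final Remarks

Both our proof and that of [4] rest on the finiteness of attention. The original proof follows an action sequence until it stabilises. For this it needs background announcements, a lemma equating them with actions that consume no attention, bisimulation contractions, and a separate descent argument for each of its two stages. To conclude that finitely many plans suffice, one must also discard idle steps and apply König's lemma.

Proposition 7 removes the need for all of these. It treats every plan in the same way, and it never examines which tuples survive the preconditions. This explains why the modal depth of preconditions is irrelevant: they decide which worlds exist, but not how many coordinates the agents can observe. It also gives an explicit bound on plan length.

Corollary 10 shows that stabilisation is not the source of decidability. A cost-free action that flips an atom can be repeated forever without reaching a fixed point, yet the size bound persists.

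We have not optimised $L$, and we do not address the complexity question raised in [4].

## Proof Appendix

Computing $P_i$ requires deciding finitely many entailments $pre(e)\vDash q_i$. The usual filtration for multi-agent S5 (cf. [5, Sec. 2.3]) does this, once attention values are carried along.

**Lemma 11.** *It is decidable whether $\varphi\vDash\psi$.*

*Proof.* Let $S$ be the set of subformulas of $\varphi\wedge\neg\psi$, and suppose that this formula holds in an attention state. Identify worlds that agree on $S$ and on every $A_i$. Each class $[w]$ inherits the attention values of $w$ and the truth values of the proposition atoms in $S$. Put $[w]R_i'[v]$ iff $A_i(w)=A_i(v)$ and $w,v$ agree on all formulas $K_i\theta\in S$. With actual world $[w_*]$, this is an attention state with at most $2^{|S|}(N+1)^{|I|}$ worlds. Moreover, $wR_iv$ implies $[w]R_i'[v]$.

By induction, each formula in $S$ has the same truth value at $w$ and $[w]$. Only the case $K_i\theta$ needs comment. If it holds at $w$ and $[w]R_i'[v]$, then it holds at $v$, so $\theta$ holds at $v$ by reflexivity. If it fails at $w$, then $\theta$ fails at some $v$ with $wR_iv$, and $[w]R_i'[v]$.

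Hence it suffices to search for a counterexample among the attention states of at most this size over the atoms in $S$. ∎

## References

1. Achilleos, A.: An undecidability proof for the plan existence problem. arXiv:2604.22736 (2026)
2. Aucher, G., Maubert, B., Pinchinat, S.: Automata techniques for epistemic protocol synthesis. In: Strategic Reasoning, SR 2014. EPTCS, vol. 146 (2014)
3. Baltag, A., Moss, L.S., Solecki, S.: The logic of public announcements, common knowledge, and private suspicions. In: TARK-98, pp. 43–56 (1998)
4. Belardinelli, G., Rendsvig, R.K.: Epistemic planning with attention as a bounded resource. In: Logic, Rationality, and Interaction, LORI 2021, pp. 14–30 (2021). Statement numbers refer to arXiv:2105.09976
5. Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)
6. Bolander, T., Andersen, M.B.: Epistemic planning for single- and multi-agent systems. Journal of Applied Non-Classical Logics **21**(1), 9–34 (2011)
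7. Burigana, A., Felli, P., Montali, M., Troquard, N.: A semantic approach to decidability in epistemic planning (extended version). arXiv:2307.15485 (2023)
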